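# Optimal Rates for Common Solutions of Equilibrium and Fixed Point Problems without a Lipschitz-Type Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to constants, the dimension-free worst-case rate for approximating a common solution of an equilibrium problem and a fixed point problem on a bounded convex subset of a Hilbert space. The bifunction $f$ is convex in its second variable, pseudomonotone with respect to its solution set, and has a concave modulus of continuity $\omega$ in its first variable. The mapping is a quasi-strict pseudo-contraction. A method may request $n$ entire functions $f(x,\cdot)$ at feasible points $x$ and solve any programs built from them. If the error is measured by the gap function and the fixed point residual, the optimal order is $\omega(\delta_n)$, where $\delta_n\omega(\delta_n)=D\,\omega(D/\sqrt n)$ and $D$ bounds the diameter. For Lipschitz bifunctions this order is $n^{-1/4}$. A hybrid extragradient method attains it without knowing $\omega$. No randomized method does better, even when $f$ is monotone and the mapping is the projection onto a known hyperplane.

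**Mathematics Subject Classification.** 47J25, 65K15, 68Q25, 90C33.

**Key words.** Equilibrium problem, fixed point problem, extragradient method, shrinking projection method, oracle complexity, lower bound.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a real Hilbert space $H$, with diameter at most $D$. Given $f:C\times C\to\mathbb R$ and $S:C\to C$, we look for a point of
$$\Omega=E(f)\cap \operatorname{Fix}(S),\qquad E(f)=\{x\in C: f(x,y)\ge0\ \text{ for all } y\in C\}.$$

Early methods for this problem, such as that of Tada and Takahashi [16], solve a regularized equilibrium problem at each iteration. Extragradient methods [18] replace that implicit step by convex programs of the form
$$p_\lambda(x)=\arg\min_{y\in C}\Big\{f(x,y)+\frac1{2\lambda}\|y-x\|^2\Big\}.\tag{1}$$
With a fixed stepsize, their analysis rests on Mastroeni's Lipschitz-type condition [10],
$$f(x,y)+f(y,z)\ge f(x,z)-c_1\|x-y\|^2-c_2\|y-z\|^2.\tag{2}$$

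Strodiot, Nguyen and Vuong [15] dispensed with (2). They combined a linesearch with the shrinking projection method [17] and proved strong convergence for jointly weakly continuous $f$. Dinh and Kim [3] and Deng, Hu and Fang [2] treated nonmonotone equilibrium problems in the same spirit. These convergence theorems give no rate. They leave open how much is lost by giving up (2), and whether a better use of the convex programs could recover it.

We answer both questions. A *modulus* is a continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ that vanishes only at $0$. Our assumptions are the following.

- **(H1)** For each $x\in C$, $f(x,x)=0$ and $f(x,\cdot)$ is convex and lower semicontinuous.
- **(H2)** $f(y,x^*)\le0$ for all $y\in C$ and $x^*\in E(f)$.
- **(H3)** $|f(x,y)-f(x',y)|\le\omega(\|x-x'\|)$ for all $x,x',y\in C$.
- **(H4)** $\Omega\ne\emptyset$, and for some $\xi\in[0,1)$ we have $\|Sx-x^*\|^2\le\|x-x^*\|^2+\xi\|x-Sx\|^2$ whenever $x\in C$ and $x^*\in\operatorname{Fix}(S)$.

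On a bounded set, every problem considered in [15] satisfies these conditions for some $\omega$ (Lemma 2.1). We measure the error by
$$e(x)=G(x)+\omega(\|x-Sx\|),\qquad G(x)=-\min_{y\in C}f(x,y).$$
It vanishes exactly on $\Omega$.

A *method with $n$ requests* knows $C$, $S$ and $\omega$. It chooses $n$ points of $C$ one after another, possibly at random, and at each chosen point $x$ it receives the whole function $f(x,\cdot)$, which we call a *section*. It then returns a point of $C$. All other computation is free. Thus the program (1), a linesearch test or a subgradient each costs at most one request. The implicit step of [16] is not available.

Let $\delta_n\in[D/\sqrt n,D]$ be the unique solution of
$$\delta_n\,\omega(\delta_n)=D\,\omega(D/\sqrt n).\tag{3}$$
Our main result has two parts.

1. Under (H1)–(H4), a hybrid extragradient method finds a point with $e(x)\le\big(4+\frac2{1-\xi}\big)\omega(\delta_n)$ using $6n$ requests and $3n$ evaluations of $S$ (Theorem 3.4).
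2. For every method with $n$ requests there is a problem satisfying (H1)–(H4), in dimension $O(n^5)$, on which $e(x)\ge c\,\omega(\delta_n)$ with probability at least $1/2$. Here $c>0$ is an absolute constant (Theorem 4.5). This holds within each of two subclasses:
   - **(M)** $f$ is monotone, that is, $f(x,y)+f(y,x)\le0$, and $S$ is the orthogonal projection onto a hyperplane;
   - **(I)** $S$ is the identity.

For $\omega(s)=Ls^\nu$ with $0<\nu\le1$, the optimal order is therefore
$$LD^\nu\, n^{-\nu^2/(2+2\nu)}.$$
In the Lipschitz case, accuracy $\varepsilon$ takes $\Theta((LD/\varepsilon)^4)$ requests. By (M), assuming that $f$ is monotone and $S$ is nonexpansive does not improve this order.

The classical lower bounds for nonsmooth problems concern subgradient information [11]. They do not apply here, since a single section solves any convex minimization problem $f(x,y)=\varphi(y)-\varphi(x)$. Lower bounds are also known for proximal access to finite sums [19], for bilinear games [8, 12], and for finite games with best-response oracles [5]. Under the Minty condition, ellipsoid methods give rates that depend on the dimension, for Lipschitz operators [1] or with a resolvent oracle [13]. We know of no earlier matching bounds for the problem of [15].

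Section 2 collects preliminary facts. Section 3 presents the method and its rate, and Section 4 proves the lower bounds. Section 5 treats the residual $\|x-p_\lambda(x)\|$ for Lipschitz bifunctions.

## 2. Preliminaries

By concavity, every modulus satisfies
$$\omega(s)\ge\omega(r)\min\{1,s/r\}\qquad(r>0,\ s\ge0).\tag{4}$$
Together with (3), this gives $\delta_{6n}\ge\delta_n/\sqrt6$. Replacing $n$ by $6n$ therefore changes $\omega(\delta_n)$ only by a bounded factor.

**Lemma 2.1.** *If $f$ is jointly weakly continuous on $C\times C$, then (H3) holds for some modulus.*

*Proof.* The set $C$ is weakly sequentially compact, so $f$ is bounded. Let $m(s)$ be the supremum of $|f(x,y)-f(x',y)|$ over $x,x',y\in C$ with $\|x-x'\|\le s$. If $\|x_k-x_k'\|\to0$ and $y_k\in C$, then along a subsequence $(x_k,y_k)$ and $(x_k',y_k)$ have the same weak limit. Hence $m(s)\to0$ as $s\to0$. The least concave majorant of $m(s)+s$ is a suitable modulus. ∎

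Under (H1) the minimum defining $G$ is attained, and under (H3) $G$ is continuous. Expanding the square in (H4) gives
$$2\langle x-Sx,x-x^*\rangle\ge(1-\xi)\|x-Sx\|^2\qquad(x\in C,\ x^*\in\operatorname{Fix}(S)).\tag{5}$$
For $y=p_\lambda(x)$ and $u\in C$, the optimality condition for (1) reads
$$\langle x-y,u-y\rangle\le\lambda\big(f(x,u)-f(x,y)\big).\tag{6}$$

Finally, we use Ky Fan's theorem [4]: if $C$ is compact and $f$ is continuous and satisfies (H1), then $E(f)\neq\emptyset$.

## 3. A hybrid extragradient method and its rate

The method uses shrinking projections [17], cuts of the form $f(z,\cdot)\le0$ as in [7], and a trial point on a feasible segment as in [14, 15, 18]. It differs from [15] in two main respects. The bifunction and the mapping each produce their own cut, and the linesearch is reduced to one trial per iteration.

**ALGORITHM A**

**Step 0.** Choose $\lambda\in(0,\infty]$ and $x_1\in C$. Put $C_1=C$, $t_1=1$ and $k=1$.

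**Step 1.** Compute $y_k=p_\lambda(x_k)$. If $\lambda=\infty$, take any minimizer of $f(x_k,\cdot)$ on $C$. Put $\Delta_k=-f(x_k,y_k)\ge0$.

**Step 2.** Put $z_k=(1-t_k)x_k+t_ky_k$. Call $k$ *successful* if $f(z_k,y_k)\le-\Delta_k/2$. In that case put $t_{k+1}=\min\{1,2t_k\}$, and otherwise put $t_{k+1}=t_k/2$.

**Step 3.** Put
$$C_{k+1}=\big\{u\in C_k:\ f(z_k,u)\le0,\ \ 2\langle x_k-Sx_k,x_k-u\rangle\ge(1-\xi)\|x_k-Sx_k\|^2\big\}.$$

**Step 4.** Compute $x_{k+1}=P_{C_{k+1}}x_1$, increase $k$ by one and return to Step 1.

Each iteration makes two requests and evaluates $S$ once. Neither $\omega$ nor $D$ enters the iteration. We assume (H1)–(H4) throughout this section.

**Lemma 3.1.** *The algorithm is well defined, $\Omega\subset C_k$ for all $k$, and $\{x_k\}$ converges strongly. Moreover,*
$$\sum_{k}\|x_{k+1}-x_k\|^2\le D^2,\qquad \|x_k-Sx_k\|\le\frac2{1-\xi}\|x_{k+1}-x_k\|.$$

*Proof.* The sets $C_k$ are closed and convex, and they contain $\Omega$ by (H2) and (5). For $l>k$ we have $x_l\in C_k$, so
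$$\|x_l-x_k\|^2\le\|x_l-x_1\|^2-\|x_k-x_1\|^2.$$
Thus $\|x_k-x_1\|$ is nondecreasing and bounded by $D$. It follows that $\{x_k\}$ is a Cauchy sequence and that the series has the stated bound. The last inequality follows from $x_{k+1}\in C_{k+1}$ and the Cauchy–Schwarz inequality. ∎

**Lemma 3.2.** *If $\omega(t_k\|y_k-x_k\|)\le\Delta_k/2$, then $k$ is successful. If $k$ is successful, then $t_k\Delta_k\le2\omega(\|x_{k+1}-x_k\|)$.*

*Proof.* The first statement follows from (H3). For the second, put $u=(1-t_k)x_{k+1}+t_ky_k$. Since $f(z_k,x_{k+1})\le0$, convexity gives $f(z_k,u)\le-t_k\Delta_k/2$. On the other hand, $f(u,u)=0$ and $\|z_k-u\|\le\|x_{k+1}-x_k\|$. Now apply (H3). ∎

Fix $n\ge1$, and call an index $k$ *short* if $\|x_{k+1}-x_k\|\le D/\sqrt n$. By Lemma 3.1, at most $n-1$ indices are not short.

**Lemma 3.3.** *Let $t^*=2^{-j}$ for an integer $0\le j\le n$. Suppose that every $k$ in a set $B$ of short indices has the following two properties:*

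1. *if $t_k\le t^*$, then $k$ is successful;*
2. *if $k$ is successful, then $t_k<t^*$.*

*Then some short index $k\le3n$ lies outside $B$.*

*Proof.* Put $\phi_k=|\log_2(t_k/t^*)|$, so that $\phi_1\le n$. For $k\in B$ the two properties exclude $t_k=t^*$, and Step 2 moves $t_k$ towards $t^*$. Hence $\phi_{k+1}=\phi_k-1$. For any other $k$ we have $\phi_{k+1}\le\phi_k+1$. If all short indices $k\le 3n$ belonged to $B$, we would obtain
$$\phi_{3n+1}\le n+(n-1)-(2n+1)<0,$$
which is impossible. ∎

**Theorem 3.4.** *Assume (H1)–(H4) and let $\lambda=\infty$. For every $n\ge1$ there is a short index $k\le3n$ such that*
$$G(x_k)\le4\omega(\delta_n),\qquad\|x_k-Sx_k\|\le\frac{2D}{(1-\xi)\sqrt n}.$$
*In particular, $e(x_k)\le\big(4+\frac2{1-\xi}\big)\omega(\delta_n)$. If in addition $I-S$ is demiclosed at zero, then $\{x_k\}$ converges strongly to the point of $\Omega$ nearest to $x_1$.*

*Proof.* **Step 1. The rate.** Here $\Delta_k=G(x_k)$. Let $t^*$ be the power of two in $(\delta_n/(2D),\,\delta_n/D]$. Then $\log_2(1/t^*)\le\log_2(2\sqrt n)\le n$. Let $B$ be the set of short indices with $\Delta_k>4\omega(\delta_n)$, and let $k\in B$.

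If $t_k\le t^*$, then $t_k\|y_k-x_k\|\le\delta_n$, so $k$ is successful by Lemma 3.2. If $k$ is successful, then Lemma 3.2 and (3) give
$$t_k<\frac{2\omega(D/\sqrt n)}{4\omega(\delta_n)}=\frac{\delta_n}{2D}<t^*.$$
Lemma 3.3 now provides a short index $k\le3n$ with $G(x_k)\le4\omega(\delta_n)$. The other two estimates follow from Lemma 3.1, (4) and $\delta_n\ge D/\sqrt n$.

**Step 2. The limit.** Let $\bar x=\lim x_k$. This point is the projection of $x_1$ onto $\bigcap_kC_k\supset\Omega$, so it suffices to show that $\bar x\in\Omega$. Lemma 3.1 and demiclosedness give $S\bar x=\bar x$.

Since $\delta_n\to0$, Step 1 gives $\inf_ke(x_k)=0$. If $\liminf e(x_k)=0$, then $G(\bar x)=0$ by continuity. Otherwise $e(x_k)=0$ for some $k$. Then $x_k\in\Omega\subset C_l$ for all $l$, so $x_l=x_k$ for $l\ge k$ and $\bar x=x_k\in\Omega$. ∎

To output a point with these bounds, it suffices to select the short index $k\le3n$ with the least $\Delta_k$.

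## 4. Lower bounds

We combine two components that act on different scales.

- The first is a chain of $2n$ hidden coordinates, each of length about $D/\sqrt n$. A section reveals only one new link. The chain contributes only about $\omega(D/\sqrt n)$ to the values of $f$.
- The second keeps the error of order $\omega(\delta_n)$ until the chain has been traversed. It is not monotone, but its defect is only of order $\delta_n\omega(\delta_n)/D$.

Equation (3) says that the first component is just strong enough to absorb this defect.

### 4.1. Two building blocks

The increasing offsets below follow the device of Nemirovski and Yudin [11]. Hiding a chain at random is also standard; see [19].

Let $N=2n$ and $\eta=1/(8N)$, and let $m$ be an integer to be chosen later. Put
$$X=\{u\in\mathbb R^{N\times m}:\ u\ge0,\ \|u\|^2\le N\}.$$
Given $\sigma\in\{1,\dots,m\}^N$, write $u_j$ for the entry of $u$ in position $(j,\sigma_j)$. Let $u^*\in X$ have $u_j^*=1$ for all $j$ and all other entries zero. Define
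$$\bar u_0=1,\qquad \bar u_j=\min\{\bar u_{j-1},\,u_j+j\eta\},\qquad h(u,v)=\sum_{j=1}^N(\bar u_{j-1}-\bar u_j)(\bar u_j-\bar v_j).$$

**Lemma 4.1.** *Let $u,u',v\in X$.*

1. *$h(u,u)=0$, and $h(u,\cdot)$ is convex and $1$-Lipschitz on $\mathbb R^{N\times m}$.*
2. *$h(u,v)+h(v,u)\le0$.*
3. *$|h(u,v)|\le1$ and $|h(u,v)-h(u',v)|\le4\min\{1,\|u-u'\|\}$.*
4. *$h(u,u^*)\le-\frac12(1-\bar u_N)^2$.*
5. *If $u_k\le\eta$, then the terms with $j>k$ in $h(u,\cdot)$ vanish identically.*

*Proof.* The sequence $\bar u_j$ is nonincreasing and lies in $[0,1]$. So the weights $\bar u_{j-1}-\bar u_j$ are nonnegative and their sum is at most $1$. Each $\bar v_j$ is a concave $1$-Lipschitz function of $v$. This proves 1) and the bound $|h|\le1$.

Put $d_j=\bar u_j-\bar v_j$. Since $d_0=0$,
$$h(u,v)+h(v,u)=\sum_j(d_{j-1}-d_j)d_j=-\frac12\sum_j(d_{j-1}-d_j)^2-\frac12d_N^2.$$
This gives 2). It also gives 4), because $\bar u^*_j=1$ for all $j$ and hence $h(u^*,\cdot)=0$.

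For 3), put $a_j=\bar u_j-\bar u_j'$ and $b_j=\bar u_j'-\bar v_j$. Summation by parts gives
$$h(u,v)-h(u',v)=\sum_{j=1}^N(\bar u_{j-1}-\bar u_j)a_j+\sum_{j=1}^{N-1}a_j(b_{j+1}-b_j)-a_Nb_N.$$
Here $|a_j|\le\|u-u'\|$, $|b_N|\le1$, and the total variation of $(b_j)$ is at most $2$. The right side is therefore at most $4\|u-u'\|$ in absolute value.

Finally, if $u_k\le\eta$, then $\bar u_k\le(k+1)\eta\le u_j+j\eta$ for $j>k$. Hence $\bar u_j=\bar u_k$ for $j>k$, which proves 5). ∎

We also need a function that detects progress along the second half of the chain. Put
$$\mu(u)=\frac1n\sum_{j=n+1}^{N}u_j,\qquad \theta(u)=\min\{1,(2-4\mu(u))_+\},\qquad g(u,v)=(1-\theta(u))(\mu(v)-\mu(u)).$$
The function $\mu$ is $n^{-1/2}$-Lipschitz and takes values in $[0,\sqrt2]$ on $X$. Since $\theta$ is a nonincreasing $4$-Lipschitz function of $\mu$, we have on $X$
$$g(u,v)+g(v,u)\le-\tfrac14(\theta(u)-\theta(v))^2,\qquad|g(u,v)-g(u',v)|\le7\min\{1,\|u-u'\|\}.\tag{7}$$
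If $\theta(u)>0$, then some $u_j$ is less than $1/2$, so $\bar u_N<5/8$. Lemma 4.1 then gives
$$\theta(u)>0\ \Longrightarrow\ h(u,u^*)<-\tfrac1{16}.\tag{8}$$

The second building block is needed only for class (I). It is a version of the constructions of Lin and Sternfeld [9] and of Hirsch, Papadimitriou and Vavasis [6].

**Lemma 4.2.** *To each orthonormal family $e_0,\dots,e_M$ in a Euclidean space $Y$ one can associate a $210$-Lipschitz map $Q$ from $Y$ into its unit ball with the following property. If $0\le J\le M-2$ and $\langle w,e_j\rangle\le1/4$ for all $j>J$, then $\|w-Q(w)\|\ge1/32$, and $Q(w)$ is unchanged when the family is replaced by $e_0,\dots,e_{J+2}$.*

*Proof.* Let $\gamma:\mathbb R\to Y$ satisfy $\gamma(j)=e_j$ for $j=0,\dots,M$, be affine between consecutive integers, and be constant on $(-\infty,0]$ and on $[M,\infty)$. Let $d=d(w)$ be the distance from $w$ to the image $\Gamma$ of $\gamma$. Put $q_j=(\langle w,e_j\rangle-1/4)_+$.

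Suppose that $w$ is at distance less than $1/7$ from a segment $[e_j,e_{j+1}]$. Then
$$\langle w,e_j\rangle+\langle w,e_{j+1}\rangle>3/4,\tag{9}$$
so $q_j+q_{j+1}>1/4$, while all other $q_i$ vanish. Hence $\tau(w)=\sum_iiq_i/\sum_iq_i$ lies in $[j,j+1]$, and $\tau$ is locally $4$-Lipschitz on $\{d<1/7\}$.

Define two continuous functions of $d$, each affine between the indicated intervals:

- $a=2$ on $[0,1/32]$ and $a=-2$ on $[1/16,\infty)$;
- $\chi=1$ on $[0,1/16]$ and $\chi=0$ on $[1/8,\infty)$.

Put $Q(w)=e_0$ when $d\ge1/8$, and otherwise
$$Q(w)=e_0+\chi(d)\big[\gamma(\tau(w)+a(d))-e_0\big].$$
Then $\|Q\|\le1$. The local Lipschitz constant of $Q$, and hence its global one, is at most $\sqrt2\,(4+128+16)<210$.

Now let $w$ satisfy the hypothesis. If $d\ge1/8$ or $1/32\le d\le1/16$, then $Q(w)\in\Gamma$, so $\|w-Q(w)\|\ge d\ge1/32$. In the remaining cases let $[e_j,e_{j+1}]$ be a nearest segment, and note that $\tau\le J$.

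- If $d<1/32$, then $Q(w)=\gamma(\tau+2)$ is orthogonal to $e_j$ and $e_{j+1}$. By (9), $\|w-Q(w)\|>1/2$.
- If $1/16<d<1/8$, then $Q(w)\in[e_0,\gamma(\tau-2)]$. For $j\ge1$ this point is again orthogonal to $e_j$ and $e_{j+1}$. For $j=0$ it equals $e_0\in\Gamma$.

This proves the lower bound. Finally, by (9), only segments with $j\le J$ can lie within $1/8$ of $w$. Also $\tau+a(d)\le J+2$ whenever $d<1/8$. So the vectors beyond $e_{J+2}$ play no part in $Q(w)$. ∎

### 4.2. The hard problems

Put $\ell=D/(4\sqrt n)$, and let $\delta>0$ and $K$ satisfy
$$4\le K\le4\sqrt n,\qquad K\delta\le D/4,\qquad\omega(\delta)\le K\omega(\ell).\tag{10}$$
Put $\kappa_1=\omega(\ell)/10$ and $\kappa_2=\omega(\delta)/1000$, so that
$$\kappa_2/K\le\kappa_1/100.\tag{11}$$
The feasible set is $C=\ell X\times\delta W$, with $W$ as below. We write its points as $x=(\ell u,\delta w)$ and $y=(\ell v,\delta w')$, and we put
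$$T(x,y)=\frac1K\langle V(u,w),w'-w\rangle.$$

**Case (M).** Let $W=[0,K]$ and $S(\ell u,\delta w)=(\ell u,0)$, and put
$$V(u,w)=\min\{w-\theta(u),0\},\qquad f(x,y)=\kappa_1\Big(h(u,v)+\frac{g(u,v)}{16}\Big)+\kappa_2T(x,y).$$

**Case (I).** Let $M=2n+2$, and let $W$ be the closed ball of radius $K$ about the origin of $Y=\mathbb R\times\mathbb R^{M\times m}$. Let $e_0$ be the first basis vector of $Y$. Given $\sigma'\in\{1,\dots,m\}^M$, let $e_j$ be the basis vector in position $(j,\sigma_j')$. With $Q$ from Lemma 4.2 and $\pi$ the projection onto the unit ball, let $S$ be the identity and put
$$V(u,w)=\pi\big(w-\theta(u)Q(w)\big),\qquad f(x,y)=\kappa_1h(u,v)+\kappa_2T(x,y).$$

In both cases $C$ and $S$ are independent of $\sigma$ and $\sigma'$. The formulas define a continuous bifunction on the whole finite-dimensional space, with convex sections. So the continuity and subdifferentiability assumptions of [15] hold as well.

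**Proposition 4.3.** *In both cases $\operatorname{diam}C\le D$, and (H1)–(H4) hold with $\xi=0$. In case (M), $f$ is monotone.*

*Proof.* Each factor of $C$ has diameter at most $D/2$. Condition (H1) and the inequality in (H4) are immediate.

**Step 1. Condition (H3).** Let two points of $C$ be at distance $s$. The corresponding values of $\theta$ differ by at most
$$\frac{4s}{\ell\sqrt n}=\frac{16s}{D}\le \frac s\delta,$$
so the values of $V$ differ by at most $212s/\delta$. Since $\|V\|\le1$ and $|T|\le2$, the values of $T(\cdot,y)$ differ by at most $425\min\{1,s/\delta\}$. By Lemma 4.1, (7) and (4), the values of $f(\cdot,y)$ differ by at most
$$5\kappa_1\min\{1,s/\ell\}+425\kappa_2\min\{1,s/\delta\}\le\omega(s).$$

**Step 2. Monotonicity in case (M).** Put $\alpha=V(u,w)-V(v,w')$ and $\beta=\theta(u)-\theta(v)$. The function $s\mapsto\min\{s,0\}$ is nondecreasing and $1$-Lipschitz, so $\alpha(w-w'-\beta)\ge\alpha^2$. Hence
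$$T(x,y)+T(y,x)=-\frac{\alpha(w-w')}K\le-\frac{\alpha^2+\alpha\beta}K\le\frac{\beta^2}{4K}.$$
By Lemma 4.1, (7) and (11),
$$f(x,y)+f(y,x)\le\Big(-\frac{\kappa_1}{64}+\frac{\kappa_2}{4K}\Big)\beta^2\le0.$$
In particular, (H2) holds.

**Step 3. A common solution in case (M).** By Ky Fan's theorem, the bifunction $h+g/16$ has an equilibrium point $\tilde u$ in $X$. Since $g(\tilde u,u^*)\le1$, (8) forces $\theta(\tilde u)=0$. Thus $V(\tilde u,0)=0$, and $(\ell\tilde u,0)\in\Omega$.

**Step 4. Case (I).** Put $x^\circ=(\ell u^*,0)$. Then $f(x^\circ,\cdot)=0$, so $x^\circ\in\Omega$. For every $x\in C$,
$$\langle w-\theta(u)Q(w),w\rangle\ge\|w\|^2-\theta(u)\|w\|\ge-\theta(u)^2/4.$$
As $\pi$ multiplies its argument by a factor in $(0,1]$, we obtain
$$f(x,x^\circ)\le\kappa_1h(u,u^*)+\frac{\kappa_2\,\theta(u)^2}{4K}\le0.$$
The last inequality follows from Lemma 4.1 when $\theta(u)=0$, and from (8) and (11) when $\theta(u)>0$.

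Now let $x^*=(\ell u,\delta w)\in E(f)$. Testing with $(\ell u^*,\delta w)$ gives $h(u,u^*)\ge0$. Hence $\bar u_j=1$ for all $j$, and $\theta(u)=0$. Testing with $(\ell u,0)$ then gives $w=0$. Consequently $f(\cdot,x^*)=f(\cdot,x^\circ)\le0$, which is (H2). ∎

**Proposition 4.4.** *Let $m=\lceil2(n+1)(64N^3+16K^2)\rceil$. In either case, and for every method with $n$ requests, there is a choice of the hidden indices for which the following holds with probability at least $1/2$. The output $x=(\ell u,\delta w)$ satisfies*
$$\|V(u,w)\|\ge\tfrac1{32}\quad\text{and}\quad w-sV(u,w)\in W\ \text{ for all } s\in[0,K/4],\tag{12}$$
*or else we are in case (M) and $\|x-Sx\|>\delta/2$.*

*Proof.* Draw all entries of $\sigma$ and $\sigma'$ independently and uniformly. By averaging over the random choices of the method, it suffices to treat a deterministic method and to compute probabilities with respect to $\sigma$ and $\sigma'$. In case (M), all references to $\sigma'$ and $e_j$ are to be omitted.

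**Step 1. What a section reveals.** For $1\le k\le n+1$, call a point $x\in C$ *$k$-shallow* if
$$u_j\le\eta\ \text{ for all } j\ge k,\qquad\langle w,e_j\rangle\le1/4\ \text{ for all } j>2k-2.$$
Define $f^k(x,\cdot)$ by the formula for $f(x,\cdot)$ with three changes: $h$ is summed over $j\le k$ only, $\theta(u)$ is replaced by $1$, and $Q$ is built from $e_0,\dots,e_{2k}$. The second change removes $g$. So $f^k$ depends only on $\sigma_1,\dots,\sigma_k$ and $\sigma_1',\dots,\sigma_{2k}'$.

If $x$ is $k$-shallow, then $\mu(u)\le\eta$, so $\theta(u)=1$. Lemmas 4.1 and 4.2 then give $f(x,\cdot)=f^k(x,\cdot)$.

**Step 2. The output is shallow.** Run the method while answering its $k$-th request with $f^k$, and count the output as its $(n+1)$-st point. If the method is undefined on some list of answers, extend it arbitrarily. In this run the $k$-th point is independent of $\sigma_j$ for $j\ge k$ and of $\sigma_j'$ for $j>2k-2$.

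A vector of $X$ has at most $64N^3$ entries exceeding $\eta$, and a vector of $W$ has at most $16K^2$ entries exceeding $1/4$. So the $k$-th point fails to be $k$-shallow with probability at most $(64N^3+16K^2)/m$. With probability at least $1/2$, no such failure occurs for any $k\le n+1$. On that event Step 1 shows, by induction on $k$, that this run coincides with the run on $f$.

**Step 3. Shallow points are not solutions.** Let $x$ be $(n+1)$-shallow, so that $\theta(u)=1$.

In case (M), either $w>1/2$, in which case $\|x-Sx\|>\delta/2$, or $V=w-1\in[-1,-1/2]$, in which case (12) holds.

In case (I), Lemma 4.2 gives $\|V\|\ge1/32$. If $\|w\|\le K/2$, then clearly $w-sV\in W$. Otherwise $\|w-Q(w)\|\ge K/2-1\ge K/4\ge s$. Then $w-sV$ lies on the segment $[w,Q(w)]\subset W$. ∎

**Theorem 4.5.** *Let $\omega$ be a modulus, $D>0$ and $n\ge1$. For each of the classes (M) and (I), there are a compact convex set $C\subset\mathbb R^d$, with $d=O(n^5)$ and $\operatorname{diam}C\le D$, and a mapping $S$, with the following property. For every method with $n$ requests there is a continuous bifunction $f$ such that $(f,S)$ belongs to the class, (H1)–(H4) hold with $\xi=0$, and the output $x$ satisfies*
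$$e(x)\ge10^{-8}\,\omega(\delta_n)$$
*with probability at least $1/2$.*

*Proof.* Take $\delta=\delta_n/16$ and $K=4D/\delta_n$. The first two conditions in (10) are clear. By (3) and (4),
$$\omega(\delta)\le\omega(\delta_n)=\frac D{\delta_n}\,\omega(4\ell)\le K\omega(\ell),$$
which is the third. The dimension is $O(nm)=O(n^5)$.

Apply Propositions 4.3 and 4.4. If (12) holds, the point $y=(\ell u,\delta(w-KV/4))$ belongs to $C$, and
$$G(x)\ge-f(x,y)=\frac{\kappa_2\|V\|^2}4\ge\frac{\omega(\delta)}{4096\cdot1000}.$$
Otherwise $\omega(\|x-Sx\|)\ge\omega(\delta)/2$. Since $\omega(\delta)\ge\omega(\delta_n)/16$, the theorem follows. ∎

**Remark 4.6.** In case (M) the difficulty lies in solving the two problems together. Every point with $w=0$ is fixed by $S$, and every point with $w=1$ has $G(x)\le\omega(D/\sqrt n)$. Both kinds of point are known before any request is made.

## 5. The particular case of Lipschitz bifunctions

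Let $\omega(s)=Ls$. Theorems 3.4 and 4.5 then give the optimal order $LDn^{-1/4}$ for $e$. The algorithms of [15] test a different quantity, the residual
$$r_\lambda(x)=\|x-p_\lambda(x)\|,\qquad 0<\lambda<\infty.$$
Its natural scale turns out to be
$$\rho_n=(\lambda^2L^2D)^{1/3}\,n^{-1/6}.$$

**Theorem 5.1.** *Let $\omega(s)=Ls$.*

1. *Assume (H1)–(H4) and $\lambda L\le D$. For every $n\ge1$, Algorithm A produces an iterate $x_k$ with $k\le3n$ such that*
$$r_\lambda(x_k)\le2\rho_n,\qquad \|x_k-Sx_k\|\le\frac{2D}{(1-\xi)\sqrt n}.$$
2. *Assume $D/\sqrt n\le\lambda L\le D/4$. Then Theorem 4.5 holds with its conclusion replaced by the following. In class (I), $r_\lambda(x)\ge10^{-8}\rho_n$. In class (M), either $r_\lambda(x)\ge10^{-8}\rho_n$ or $\|x-Sx\|\ge10^{-8}(\lambda LD^2/n)^{1/3}$.*

*Proof.* 1) Write $r_k=r_\lambda(x_k)$. By (6) and (H3),
$$r_k^2/\lambda\le\Delta_k\le Lr_k,$$
so $r_k\le\lambda L$. If $\rho_n\ge\lambda L$, any short index $k\le n$ will do.

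Otherwise let $t^*$ be the power of two in $(\rho_n/(2\lambda L),\,\rho_n/(\lambda L)]$. Then $\log_2(1/t^*)\le\log_2(2n^{1/6})\le n$. Let $k$ be short with $r_k>2\rho_n$. If $t_k\le t^*$, then
$$Lt_kr_k\le r_k^2/(2\lambda)\le\Delta_k/2,$$
so $k$ is successful. If $k$ is successful, Lemma 3.2 gives
$$t_k<\frac{2LD/\sqrt n}{4\rho_n^2/\lambda}=\frac{\rho_n}{2\lambda L}<t^*.$$
The claim follows from Lemmas 3.3 and 3.1.

2) Take $K=4(\lambda L/\ell)^{1/3}$ and $\delta=K\ell/16$. Since $\ell\le\lambda L\le D/4$, we have $4\le K\le4n^{1/6}$ and
$$K\delta=(\lambda^2L^2\ell)^{1/3}=4^{-1/3}\rho_n\le \lambda L\le D/4.$$
Also $\delta\le K\ell$, so (10) holds.

The program (1) separates in the two factors of $C$. The second component of its solution is $\delta P_W(w-sV)$, where
$$s=\frac{\lambda\kappa_2}{K\delta^2}=\frac K{4000}.$$
If (12) holds, then $r_\lambda(x)\ge\delta s\|V\|\ge K\delta/128000$. Otherwise we are in case (M), and $\|x-Sx\|>\delta/2=(\lambda L\ell^2)^{1/3}/8$. Proposition 4.4 completes the proof. ∎

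**Remark 5.2.** Theorem 5.1 measures the cost of giving up (2). Suppose that (2) holds and that $2\lambda\max\{c_1,c_2\}<1$. The second extragradient point $z_k$ of [18] then satisfies
$$\|z_k-u\|^2\le\|x_k-u\|^2-(1-2\lambda c_1)\,r_k^2\qquad\text{for all } u\in E(f).$$
Use this half-space in Step 3 in place of $f(z_k,u)\le0$. Taking $u=x_{k+1}$ gives $(1-2\lambda c_1)r_k^2\le\|x_{k+1}-x_k\|^2$. So both residuals are $O(n^{-1/2})$ at some index $k\le n$. Without a bound on $c_1$ and $c_2$, the best guarantee for $r_\lambda$ that is compatible with this fixed point residual is of order $n^{-1/6}$.

**Remark 5.3.** When $S$ is the identity, Algorithm 2 of [15] is itself nearly optimal for its stopping test. We use the notation of that paper, with $x_0\in C$, $\lambda_k=\lambda\le D/L$ and $\alpha_k\le\bar\alpha<1$. Assume also that the selected subgradients have norm at most $L$. This is true of the problems in Section 4, whose sections are $L$-Lipschitz on the whole space.

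By (H3) and (6), the linesearch accepts every trial step not exceeding $(2-\alpha)r_k/(4\lambda L)$. By convexity, the accepted point therefore satisfies
$$f(z_k,x_k)\ge\frac{\gamma_k\alpha r_k^2}{2\lambda}\ge\frac{\gamma\alpha(2-\alpha)}{8\lambda^2L}\,r_k^3.$$
Since $w_k\in H_k$, we have $\|w_k-x_k\|\ge f(z_k,x_k)/L$. The definition of $C_{k+1}$ gives $\|x_{k+1}-x_k\|\ge(1-\bar\alpha)\|w_k-x_k\|/2$. The series estimate of Lemma 3.1 applies to this algorithm as well, so $\min_{k\le n}r_k=O(\rho_n)$.

As long as $r_k>\rho_n$, each linesearch uses $O(\log n)$ trials. By Theorem 5.1, the number of requests is thus optimal up to a logarithmic factor.

## 6. Conclusion

For the common solution problem on a bounded set under (H1)–(H4), the modulus of continuity of the bifunction determines the optimal dimension-free rate through equation (3). A hybrid extragradient method with one trial step per iteration attains this rate. Solving more elaborate convex programs cannot improve its order, and neither can monotonicity of $f$ together with nonexpansiveness of $S$.

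These bounds concern a selected iterate and the error $e$, not the distance to $\Omega$. The hard problems have dimension growing with $n$. The lower bounds also leave one case untreated, in which there is no fixed point constraint and $f$ is monotone or pseudomonotone on all of $C$.
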